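# Blind Data Detection via $\ell_3$-norm Maximization with Short Frames: Exact Error Floors and a Critical Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing an $\ell_3$-norm over the Stiefel manifold recovers the data of $K$ massive MIMO users without channel estimation. The known guarantees assume that the $K\times T$ data matrix has orthonormal rows, which is far from true for a random frame with $T$ comparable to $K$. We determine what the detector returns for QPSK frames when $K/T\to\beta\in(0,1]$. At every load and noise level, if the channel is sparse enough, the global maximizer converges to the polar factor of the data. This gives exact error floors, with a bit error rate of 5.4% at $T=K$. For a general fraction $\theta$ of active beams, the required frame length has order $K/(1-\theta)$. The main tool is a sharp inequality for the overlaps between a random frame and an arbitrary orthonormal one. It shows that the polar factor asymptotically maximizes the $\ell_p$-norm at all loads if and only if $p\le4$.

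## I. Introduction

Blind detection saves pilots in massive MIMO by exploiting the angular sparsity of the channel [2]. Xue et al. [1] formulated it as $\ell_3$-norm maximization over the Stiefel manifold. Their motivation is *data concentration*: a random frame $X$ satisfies $XX^H\approx I$ when $T\gg K$.

The recovery theorems of [1] assume $XX^H=I$ exactly. Exact orthogonality also underlies the dictionary learning results [3], [4] and the recent $\ell_4$ analyses [5], [6]. Other dictionaries are handled by preconditioning [7], which changes the optimization problem. Pilots are most costly when $T$ is comparable to $K$, and then the eigenvalues of $XX^H$ spread over an interval. We therefore ask: **what does the $\ell_3$ detector return when the data do not concentrate?**

One candidate is the nearest point of the manifold, the polar factor [8]. But the objective is convex, so it could pay to serve some users well and abandon others. It could also pay to follow the principal components of the frame. We show that all three effects occur, in different regimes.

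The closest earlier work lies outside communications. The polar factor is the square-root measurement of quantum detection [9], and Montanaro [10] bounded its success probability for random states using the constant $m$ below. Bandeira, Kennedy and Singer [11] showed that, for a square Gaussian $X$, equal diagonal weights maximize $\mathbb E\|DX\|_*$ under an $\ell_2$ constraint. That corresponds to $p=2$, which is too weak for the detector. Our contributions are as follows.

- **Sharp overlap inequality.** In the large-system limit, we replace the $\ell_2$ constraint of [11] by an $\ell_{4/3}$ constraint, which is optimal for square frames. The bound holds for QPSK frames at every load, uniformly over weight matrices with sparse rows.
- **Exact performance.** For sparse channels, we identify the maximizer, its error vector magnitude (EVM) and its bit error rate (BER). For all channels, we find the order of the required frame length.
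- **Critical exponent.** At each load, we characterize the exponents $p$ for which the polar factor is asymptotically optimal. At full load the threshold is exactly 4.

Section II gives the model and the overlap inequality. Section III analyzes the detector, Section IV treats the exponent, and Section V concludes.

*Notations:* $\|\cdot\|_p$, $\|\cdot\|$ and $\|\cdot\|_*$ are the entrywise, spectral (or Euclidean) and nuclear norms. The average over $k=1,\dots,K$ is $\langle\cdot\rangle$. A phase-permutation matrix $\Xi$ is a permutation matrix times a diagonal unitary matrix. Limits of random quantities, including $o(1)$ terms, are in probability.

## II. System Model

### A. System Model

We use the angular-domain model of [1] with equal received powers:
$$Y=HX+N\in\mathbb C^{M\times T}.$$
Each $H_{nk}$ is a Bernoulli$(\theta)$ variable $b_{nk}$ times a $\mathcal{CN}(0,1)$ variable. The noise entries are $\mathcal{CN}(0,\sigma^2)$. The entries of $X\in\mathbb C^{K\times T}$ are uniform on $(\pm1\pm j)/\sqrt{2T}$, so its rows have unit norm. All these variables are independent. We fix $\theta\in(0,1)$ and $\sigma\ge0$, and let
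$$K\to\infty,\qquad K\le T,\qquad K/T\to\beta\in(0,1],\qquad M/T^{3/2}\to\infty .$$

### B. The Polar Factor of a Short Frame

Let $St=\{A\in\mathbb C^{T\times K}:A^HA=I\}$ and $\Gamma=XX^H$. Write $X^H=V\Gamma^{1/2}$, where $V\in St$ is the polar factor. The spectrum of $\Gamma$ converges to the Marchenko–Pastur law $\mu_\beta$. Put
$$m=\int\sqrt\lambda\,d\mu_\beta=\frac4\pi\int_0^1\sqrt{(1-\beta v^2)(1-v^2)}\,dv. \tag{1}$$
The second form is derived in Appendix B. It shows that $8/(3\pi)\le m<1$ and $m^2\ge1-\beta$.

### C. A Substitute for Data Concentration

For $A\in St$, let $z_k$ be the $k$-th column of $Z=XA$. Let $s_k$ be the sum of the $L=\lceil\sqrt K\rceil$ largest values of $|Z_{ik}|^2$ in that column. Thus $s_k$ is the energy that output $k$ collects from its strongest users.

Define a probability density on $[0,1]$ and a function of $d\ge0$ by
$$\pi_\beta(v)=\frac4{\pi m}\sqrt{(1-\beta v^2)(1-v^2)},\qquad \Lambda_\beta(d)=\frac12\int_0^1\frac{(d^2-1)\,\pi_\beta(v)}{1+(d^2-1)v^2}\,dv .$$
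Let $p^*(\beta)$ be the supremum of those $p\ge2$ for which, with $q=p/(p-1)$,
$$\Lambda_\beta(d)\le\frac{d^q-1}{q}\quad\text{for all }d\ge0. \tag{2}$$
The right side is continuous and nondecreasing in $q$. So (2) holds exactly when $p\le p^*(\beta)$.

**Theorem 1** (Overlap inequality). *We have $p^*(\beta)\ge4$ for all $\beta$, and $p^*(1)=4$. For each real $p\in[2,p^*(\beta)]$,*
$$\sup_{A\in St}\langle s_k^{p/2}\rangle\le m^p+o(1).$$

*Proof:* See Appendix B.

The polar factor attains this bound, since the diagonal entries of $XV=\Gamma^{1/2}$ tend to $m$.

## III. $\ell_3$-norm Maximization with Short Frames

### A. Problem Formulation

The detector of [1] returns a solution $\hat A$ of
$$\max_{A\in St}\|YA\|_3^3. \tag{3}$$
Its error, with the ambiguity resolved in the best way, is $\mathrm{EVM}=\min_\Xi K^{-1}\|\hat A\Xi-X^H\|_F^2$. For independent Bernoulli$(\theta)$ variables $b_i$, define
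$$h(x)=(\sigma^2+x)^{3/2},\qquad f(z)=\mathbb E\,h\Big(\sum_ib_i|z_i|^2\Big),\qquad F(A)=\langle f(z_k)\rangle .$$

**Lemma 2** (Large arrays). *With $\gamma=3\sqrt\pi/4$, we have $\sup_{A\in St}\big|\,\|YA\|_3^3/(\gamma MK)-F(A)\big|=o(1)$.*

*Proof:* See Appendix C.

Hence $F(\hat A)\ge\max F-o(1)$. This is the only property of $\hat A$ that we use.

### B. Theoretical Analysis for Sparse Channels

**Theorem 3** (The detector returns the polar factor). *For every $\beta\in(0,1]$ and $\sigma\ge0$ there is $\theta_0>0$ with the following property. If $\theta\le\theta_0$, then for every solution $\hat A$ of (3) there is $\Xi$ with*
$$K^{-1}\|\hat A\Xi-V\|_F^2\to0 .$$

*Proof:* See Appendix D.

**Corollary 4** (Exact error floors). *Under Theorem 3, $\mathrm{EVM}\to2-2m$. Let $\hat X=(\hat A\Xi)^H$, and let $(k,t)$ be a uniformly random position. Then*
$$\sqrt T\,(X_{kt},\hat X_{kt})\ \Rightarrow\ \big(x_0,\ mx_0+\sqrt{1-m^2}\,\zeta\big),$$
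*where $x_0$ is a unit-energy QPSK symbol and $\zeta\sim\mathcal{CN}(0,1)$ is independent of it. The expected BER of hard decisions tends to $Q\big(m/\sqrt{1-m^2}\big)$, where $Q$ is the Gaussian tail function.*

*Proof:* See Appendix E.

Evaluating these formulas gives:

| $K/T$ | $m$ | EVM | BER |
|---|---|---|---|
| $1/4$ | $0.9677$ | $0.065$ | $6.2\times10^{-5}$ |
| $1/2$ | $0.9328$ | $0.134$ | $4.8\times10^{-3}$ |
| $1$ | $8/(3\pi)$ | $0.302$ | $5.4\times10^{-2}$ |

*Remark.* The floors do not depend on $\theta$ or $\sigma$, and extra antennas do not lower them. No point of $St$ is closer to $X^H$ than $V$. So the blind detector asymptotically matches the EVM of a genie who knows the data but must output a point of $St$. The preconditioned variant in [1] leaves the manifold in its last step and is not covered here.

### C. Theoretical Analysis for General Channels

The sparsity assumption in Theorem 3 cannot be dropped.

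**Theorem 5** (Required frame length). *There is $C$, depending only on $\sigma$, such that for all $\theta\in(0,1)$ and $\beta\in(0,1]$,*
$$2-C\Big(\frac{1-\theta}\beta\Big)^{1/4}-o(1)\ \le\ \mathrm{EVM}\ \le\ \frac{C\beta}{1-\theta}+o(1).$$

*Proof:* See Appendix F.

*Remark.* An EVM of 2 is the level of a random guess. Detection therefore succeeds when $T\gg K/(1-\theta)$ and fails completely when $T\ll K/(1-\theta)$. In the latter case the outputs align with principal components of the frame. This failure cannot be seen when $XX^H=I$.

## IV. The Choice of the Exponent

Replace the exponent 3 in (3) by $p>2$. For $\sigma=0$ and $\theta\to0$, the channel-averaged objective divided by $\theta M$ tends to a constant times $\|XA\|_p^p$. The next result describes this objective.

**Theorem 6** (Critical exponent). *Let $p>2$. Then $K^{-1}\|XV\|_p^p\to m^p$, and:*

1. *If $p\le p^*(\beta)$, then $K^{-1}\max_{A\in St}\|XA\|_p^p\to m^p$.*
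2. *If $p>p^*(\beta)$, there is $c>0$ such that $K^{-1}\max_{A\in St}\|XA\|_p^p\ge m^p+c$ with probability tending to one.*

*In particular, the polar factor is asymptotically optimal at every load if and only if $p\le4$.*

*Proof:* See Appendix G.

*Remark.* At full load and $p>4$, the polar factor is beaten by ignoring a small fraction of the users. The value 4 also matters for the $\ell_3$ detector itself. The nonlinear part of $h(s)$ moves from $s^{3/2}$ to a multiple of $s^2$ as the noise grows. Theorem 1 with $p=4$ is what allows Theorem 3 to hold at every noise level.

## V. Conclusions

For sparse channels, the $\ell_3$ detector does not need data concentration to separate the users. It returns the polar factor even at $T=K$, and the Stiefel constraint alone sets its error floor. Our results concern global maximizers and do not show that a particular iteration finds them. We have not determined the largest valid $\theta_0$, or the maximizers for $p>p^*(\beta)$.

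## Appendix

### A. Random Matrix Facts

**(F1)** The law $\mu_\beta$ has mean 1, variance $\beta$, support in $[0,4]$, and density at most $1/(\pi\sqrt{\beta\lambda})$. Also $\|\Gamma\|\to(1+\sqrt\beta)^2$ [14]. We work on the event $\|\Gamma\|\le5$, so that $w_k:=\|z_k\|^2\le5$. The rows of $Z$ have norm at most 1, so $\langle w_k\rangle\le1$.

**(F2)** For continuous $\varphi$,
$$\max_{i,k}\Big|\varphi(\Gamma)_{ik}-I_{ik}\int\varphi\,d\mu_\beta\Big|\to0 .$$
To see this, let $R=(\Gamma+\tau I)^{-1}$ with $\tau>0$. Let $x$ be row $k$ of $X$, and let $X'$ contain the other rows. Then $1/R_{kk}=\tau+\tau x(X'^HX'+\tau I)^{-1}x^H$, and the rest of column $k$ of $R$ is $-R_{kk}(X'X'^H+\tau I)^{-1}X'x^H$. By the Hanson–Wright and Hoeffding inequalities and a union bound, the off-diagonal entries are uniformly $o(1)$ and the diagonal entries are uniformly close to their average. Finally, the functions $(\lambda+\tau)^{-1}$ span a dense subspace of $C[0,5]$.

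**(F3)** Let $D$ be deterministic and diagonal, with bounded nonnegative entries whose empirical law tends to $\nu$. The spectrum of $D\Gamma D$ converges to a law $\mu$ satisfying [13]
$$\int\log\Big(1+\frac\lambda\tau\Big)d\mu=\min_{\eta>0}\Big\{\int\log\Big(1+\frac{\eta d^2}\tau\Big)\nu(\mathrm dd)+\frac{\eta-1-\log\eta}\beta\Big\}.$$
The minimizer is unique. For $D=I$ it is $\eta=\tau u$, where $u=u(\tau)>0$ solves $\tau=1/u-\beta/(1+u)$. Differentiating in $\tau$ gives $\int\frac\lambda{\lambda+\tau}d\mu_\beta=\frac u{1+u}$.

We also use
$$\sqrt\lambda=\frac1{2\pi}\int_0^\infty\log\Big(1+\frac\lambda\tau\Big)\frac{d\tau}{\sqrt\tau}=\frac1\pi\int_0^\infty\frac\lambda{\lambda+\tau}\frac{d\tau}{\sqrt\tau}. \tag{4}$$

### B. Proof of Theorem 1

**Step 1: A scalar function.** Define
$$g(d)=\frac1{2\pi}\int_0^\infty\log\big(1+u(\tau)d^2\big)\frac{d\tau}{\sqrt\tau}.$$
Integrate by parts and substitute $u=v^2/(1-v^2)$, for which $\tau=(1-\beta v^2)(1-v^2)/v^2$. This gives
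$$g(d)=\frac2\pi\int_0^1\sqrt{\frac{1-\beta v^2}{1-v^2}}\ \frac{d^2}{1+(d^2-1)v^2}\,dv .$$
By (F3) and (4), $g'(1)=m$. Differentiating the last display then proves (1). Subtracting its value at $d=1$ gives
$$g(d)-g(1)=m\Lambda_\beta(d).$$

**Step 2: The exponent 4.** Put $\epsilon=d^2-1$ with $d>0$. The function $\epsilon/(1+\epsilon v^2)$ is nonincreasing in $v$, and $\pi_\beta/\pi_1$ is nondecreasing. Chebyshev's integral inequality gives
$$\Lambda_\beta(d)\le\Lambda_1(d)=\frac34\Big(d^2\int_0^1\frac{dv}{1+\epsilon v^2}-1\Big).$$
Since $1+x/3\ge(1+x)^{1/3}$ for $x>-1$,
$$\frac{d}{dv}\,\frac v{(1+\epsilon v^2)^{1/3}}=\frac{1+\epsilon v^2/3}{(1+\epsilon v^2)^{4/3}}\ge\frac1{1+\epsilon v^2}.$$
The integral is therefore at most $d^{-2/3}$. This proves (2) for $q=4/3$, including $d=0$ by continuity. Since $\Lambda_1(0)=-3/4$, condition (2) fails at $\beta=1$ for every $q<4/3$. Hence $p^*(\beta)\ge4$ and $p^*(1)=4$.

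**Step 3: A fixed weight matrix.** Let $B\in\mathbb C^{K\times K}$ have row norms $d_k\le d_{\max}$, a fixed constant. We bound a log-determinant through the expected determinant, as is done for MIMO capacity [12].

Let $e_r$ be the $r$-th elementary symmetric function of the eigenvalues of $BB^H$. Distinct $r\times r$ minors of $X$ are uncorrelated, and each has second moment $r!/T^r$. The Cauchy–Binet formula gives
$$\mathbb E\det\big(I+B\Gamma B^H/\tau\big)=\sum_{r=0}^Ke_r\,\tau^{-r}\frac{T!}{(T-r)!\,T^r}.$$
Take $\eta=\tau u(\tau)$. From $(\eta T)^{T-r}/(T-r)!\le e^{\eta T}$ and $T!\le e\sqrt T(T/e)^T$,
$$\frac{T!}{(T-r)!\,T^r}\le\eta^r\,e\sqrt T\,e^{T(\eta-1-\log\eta)} .$$
Jensen's inequality, followed by Hadamard's inequality for $\det(I+uBB^H)$, yields
$$\mathbb E\log\det\big(I+B\Gamma B^H/\tau\big)\le\sum_k\log(1+ud_k^2)+T(\eta-1-\log\eta)+\log(e\sqrt T).$$
Insert this in (4) for $\tau\le K$. For $\tau>K$, use the bound $Kd_{\max}^2/\tau$ instead. The resulting error terms are $O(\sqrt K\log T)$. By (F3) and (4),
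$$\frac1{2\pi\beta}\int_0^\infty(\eta-1-\log\eta)\frac{d\tau}{\sqrt\tau}=m-g(1).$$
Thus, uniformly in $B$,
$$K^{-1}\,\mathbb E\|BX\|_*\le m+m\langle\Lambda_\beta(d_k)\rangle+o(1). \tag{5}$$

**Step 4: All sparse weight matrices.** As a function of the $2KT$ data signs, $\|BX\|_*$ is convex and has Lipschitz constant at most $\|B\|_F/\sqrt{2T}\le d_{\max}$. By Talagrand's inequality [16], it exceeds its mean by $\varepsilon K$ with probability at most $e^{-cK^2}$ for large $K$, where $c=c(\varepsilon,d_{\max})>0$.

Consider all $B$ with at most $L$ nonzero entries per row. They admit a net of size $\exp(O(KL\log K))=e^{o(K^2)}$ that approximates every row within $\varepsilon$. Passing to the net changes $\|BX\|_*$ by at most $\sqrt5\,\varepsilon K$, and $\Lambda_\beta$ is uniformly continuous on $[0,d_{\max}]$. So (5) holds without the expectation, simultaneously for all such $B$.

**Step 5: Conclusion.** Given $A$, put $d_k=(\sqrt{s_k}/m)^{p-1}$, which is bounded. Let row $k$ of $B$ have norm $d_k$ and be a nonnegative multiple of $z_k^H$ restricted to its $L$ largest entries. Then
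$$\sum_kd_k\sqrt{s_k}=\operatorname{tr}(BXA)\le\|BX\|_* .$$
Write $S=\langle s_k^{p/2}\rangle/m^p=\langle d_k^q\rangle$. Step 4 and (2) give $mS\le m+m(S-1)/q+o(1)$. Since $q>1$, we get $S\le1+o(1)$. ∎

### C. Proof of Lemma 2

This is a standard net argument; see [15] for moment estimates of this type. Condition on $X$ and fix a unit vector $a$. Given the $b_{nk}$, the entries of $Ya$ are independent complex Gaussians with variances $v_n\le\sigma^2+5$.

By Gaussian concentration, $\|Ya\|_3$ is within $\varepsilon M^{1/3}$ of $(\gamma\sum_nv_n^{3/2})^{1/3}$, except with probability $2e^{-cM^{2/3}}$. By Hoeffding's inequality, $M^{-1}\sum_nv_n^{3/2}$ is within $\varepsilon$ of $f(Xa)$, except with probability $2e^{-cM}$.

Since $T=o(M^{2/3})$, both estimates hold on an $\varepsilon$-net of the unit sphere of size $(3/\varepsilon)^{2T}$. They extend to the sphere because $\|Ya\|_3$ and $(\mathbb E|Y_{1,:}a|^3)^{1/3}$ are seminorms of $a$. Averaging over the columns of $A$ finishes the proof. ∎

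### D. Proof of Theorem 3

Here $c,C>0$ depend only on $\beta$ and $\sigma$, and $\theta\le1/2$. All estimates are uniform in $A$. Put $s_0=m^2>0.72$ and $r_0=1-s_0>0$, and define
$$\phi(s,r)=\theta h(s+\theta r)+(1-\theta)h(\theta r),\qquad\phi_0=\phi(s_0,r_0).$$
The columns of $XV=\Gamma^{1/2}$ have unit norm. By (F2), their diagonal entries tend uniformly to $m$ and their other entries to 0. Hence,$$F(V)\to\phi_0\quad\text{for every }\theta\in(0,1). \tag{6}$$

**Step 1: Two properties of $h$.** For $x\ge0$ and $x_0>0$,
$$|h'(x)-h'(x_0)|\le\tfrac32|x-x_0|/\sqrt{x_0}. \tag{7}$$
Also, $h(x)-\kappa x^2/2$ is convex on $[0,5]$ for $\kappa=\frac34(\sigma^2+5)^{-1/2}$. Let $J$ be an index set, $s=\|z_J\|^2$ and $0\le\xi\le5-s$. Bounding this convex function by its chord on $[\xi,\xi+s]$ gives
$$\mathbb E\,h\Big(\xi+\sum_{i\in J}b_i|z_i|^2\Big)\le\theta h(\xi+s)+(1-\theta)h(\xi)-\frac\kappa2\theta(1-\theta)\big(s^2-\|z_J\|_4^4\big). \tag{8}$$

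Fix a column $z$ of $Z$ and drop the index $k$. Let $J$ index its $L$ largest entries, and put $\hat s=\|z\|_\infty^2$ and $r=w-s$. The sum $\sum_{i\notin J}b_i|z_i|^2$ has mean $\theta r$ and variance at most $25/L$. Since $\|z_J\|_4^4\le s\hat s$, (8) gives
$$f(z)\le\phi(s,r)-c\,\theta\,s(s-\hat s)+o(1). \tag{9}$$

**Step 2: A pointwise bound.** Define
$$\omega(s)=\frac{h'(s+\theta r_0)-h'(\theta r_0)}s=\frac{3/2}{\sqrt{\sigma^2+\theta r_0+s}+\sqrt{\sigma^2+\theta r_0}},$$
and let $\omega_0=\omega(s_0)$. Then $c\le\omega_0\le C$, and $\omega'\le-c$ on $(0,5]$. Let $\alpha=h'(\theta r_0)+\theta s_0\omega_0\ge0$, so that $\partial_r\phi(s_0,r_0)=\theta\alpha$. By (7),
$$|\partial_r\phi(s,r)-\theta\alpha|\le C\theta^{3/2}\big(|s-s_0|+|r-r_0|\big).$$
Integrate in $r$ and use $r-r_0=(w-1)-(s-s_0)$. With $\psi(s)=h(s+\theta r_0)-\alpha s$, we obtain
$$\frac{\phi(s,r)-\phi_0}\theta\le\psi(s)-\psi(s_0)+\alpha(w-1)+C\sqrt\theta\,\big[(s-s_0)^2+(w-1)^2\big].$$
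Next,
$$\psi'(s)=(1-\theta)\omega_0s+s\big(\omega(s)-\omega_0\big)+\theta\omega_0(s-s_0).$$
Since $\int_{s_0}^sx(x-s_0)\,dx\ge s_0(s-s_0)^2/6$, it follows that
$$\psi(s)-\psi(s_0)\le\tfrac12(1-\theta)\omega_0(s^2-s_0^2)-(c-C\theta)(s-s_0)^2 .$$

Put $\delta=(s-s_0)^2+s(s-\hat s)$ and $\rho=(s_0^2-\langle s_k^2\rangle)_+$. Combine these bounds with (9) and average over the columns. Use $\langle w_k\rangle\le1$, and use Theorem 1 with $p=4$ in the form $\langle s_k^2\rangle-s_0^2\le-\rho+o(1)$. For small $\theta$,
$$\frac{F(A)-\phi_0}\theta\le-c\big(\rho+\langle\delta_k\rangle\big)+C\sqrt\theta\,\langle(w_k-1)^2\rangle+o(1). \tag{10}$$

**Step 3: Matching outputs to users.** The rows of $Z$ have norm at most 1, so the columns with $\hat s_k>1/2$ have their peaks in distinct rows. Replace $A$ by $A\Xi$ so that these peaks lie on the diagonal and all $Z_{kk}\ge0$. This changes no term of (10). We claim that
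$$m-Z_{kk}\le\frac{s_0^2-s_k^2}{4m^3}+C\delta_k .$$

- Suppose $\hat s_k\le1/2$. Then either $|s_k-s_0|\ge0.1$, or $s_k\ge0.62$ and $s_k-\hat s_k\ge0.12$. In both cases $\delta_k\ge0.01$, and the claim holds for large $C$.
- Suppose $\hat s_k>1/2$. Then $\sqrt{s_k}-Z_{kk}\le s_k-\hat s_k\le2\delta_k$. Taylor's theorem at $s_0$ gives $m-\sqrt{s_k}\le(s_0^2-s_k^2)/(4m^3)+C(s_k-s_0)^2$, and the claim follows.

Consequently,
$$\Delta:=K^{-1}\big(\operatorname{tr}\Gamma^{1/2}-\operatorname{tr}Z\big)\le C\big(\rho+\langle\delta_k\rangle\big)+o(1). \tag{11}$$

**Step 4: Closing the estimate.** Expanding the square shows that
$$\|(A-V)\Gamma^{1/4}\|_F^2=2K\Delta. \tag{12}$$
The matrix $U=V^HA$ is a contraction and $Z=\Gamma^{1/2}U$. Therefore
$$\|Z-\Gamma^{1/2}\|_F^2\le\sqrt5\,\|\Gamma^{1/4}(U-I)\|_F^2\le2\sqrt5\,K\Delta .$$
The columns of $\Gamma^{1/2}$ have unit norm, so $\langle(w_k-1)^2\rangle\le C\Delta$. For $\theta$ below some $\theta_0(\beta,\sigma)$, (10) and (11) now give
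$$F(A)\le\phi_0-c\,\theta\Delta+o(1).$$
By (6) and Lemma 2, $\Delta\to0$ at $\hat A$. For each $\varepsilon>0$, (12) implies
$$K^{-1}\|\hat A\Xi-V\|_F^2\le2\Delta/\sqrt\varepsilon+4\mu_\beta([0,\varepsilon])+o(1).$$
Since $\mu_\beta$ has no atom at 0, the theorem follows. ∎

### E. Proof of Corollary 4

The minimum of $K^{-1}\|A-X^H\|_F^2$ over $St$ is $2-2K^{-1}\operatorname{tr}\Gamma^{1/2}\to2-2m$, and it is attained at $V$. With Theorem 3, this gives the EVM. Theorem 3 also lets us replace $\hat X$ by $V^H$ at a random position.

Let $\varphi$ be a finite real combination of the functions $(\lambda+\tau)^{-1}$ with $\tau>0$. Then
$$K^{-1}\|V^H-\varphi(\Gamma)X\|_F^2\to\int\big(\lambda^{-1/2}-\varphi\big)^2\lambda\,d\mu_\beta ,$$
and the right side can be made arbitrarily small.

Let $x$ be column $t$ of $X$, and let $\Gamma'=\Gamma-xx^H$, which is independent of $x$. We have
$$(\Gamma+\tau I)^{-1}x=\frac{(\Gamma'+\tau I)^{-1}x}{1+x^H(\Gamma'+\tau I)^{-1}x},$$
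and the denominator converges to a constant. Hence $\mathbb E\|\varphi(\Gamma)x-\tilde\varphi(\Gamma')x\|^2\to0$ for another such combination $\tilde\varphi$.

Apply (F2) to $\tilde\varphi(\Gamma')$ and to its square. Lindeberg's theorem, conditionally on $\Gamma'$, shows that
$$\sqrt T\,\big(x_k,(\tilde\varphi(\Gamma')x)_k\big)\Rightarrow(x_0,\ a_1x_0+a_2\zeta),$$
where $a_1=\int\tilde\varphi\,d\mu_\beta$ and $a_1^2+a_2^2=\int\tilde\varphi^2d\mu_\beta$.

Computing $\mathbb E[x^H\varphi(\Gamma)x]$ and $\mathbb E\|\varphi(\Gamma)x\|^2$ by summing over columns gives $a_1=\int\lambda\varphi\,d\mu_\beta$ and $a_1^2+a_2^2=\int\lambda\varphi^2d\mu_\beta$. These tend to $m$ and 1 as $\varphi\to\lambda^{-1/2}$ in $L^2(\lambda\,d\mu_\beta)$. This proves the limit law, and the BER follows. ∎

### F. Proof of Theorem 5

Here $C$ depends only on $\sigma$, and $A=\hat A$ has columns $a_k$. Let $\Sigma=X^HX$, so that $w_k=a_k^H\Sigma a_k$. For nondecreasing $\varphi$, Ky Fan's principle gives
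$$\sum_ka_k^H\varphi(\Sigma)a_k\le\operatorname{tr}\varphi(\Gamma). \tag{13}$$

**Upper bound.** Since $\mathrm{EVM}\le2$, we may assume $\beta\le1/25$, and hence $\|\Gamma\|\le3/2$. The function $\tilde h(x)=h(x)-\frac\kappa2(1-\theta)x^2$ is convex and nondecreasing on $[0,5]$. Jensen's inequality, (13) and (7) with $x_0=1$ give
$$\langle\tilde h(w_k)\rangle\le\int\tilde h\,d\mu_\beta+o(1)\le h(1)+\tfrac34\beta-\tfrac\kappa2(1-\theta)+o(1).$$
Apply (8) with $\xi=0$ and all indices in $J$. Then
$$F(A)\le\theta h(1)+(1-\theta)h(0)+\tfrac34\theta\beta-\tfrac\kappa2\theta(1-\theta)\big(1-K^{-1}\|Z\|_4^4\big)+o(1).$$
On the other hand, (6), convexity and $r_0\le\beta$ give
$$F(A)\ge\theta h(1)+(1-\theta)h(0)-\theta(1-\theta)\beta h'(1)-o(1).$$
Let $P_i=\max_k|Z_{ik}|^2\le1$. Since $\|Z\|_4^4\le\sum_iP_i$, comparing the two bounds yields $\langle1-P_i\rangle\le C\beta/(1-\theta)+o(1)$.

Rows with $P_i>3/4$ have their peaks in distinct columns, because $w_k\le3/2$. So we can choose $\Xi$ with $1-(Z\Xi)_{ii}\le4(1-P_i)$ for all $i$. This gives $\mathrm{EVM}\le8\langle1-P_i\rangle$.

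**Lower bound.** Put $v_k=\|(\Sigma-w_kI)a_k\|^2$. Strong convexity of $h$ and (13) give
$$F(A)\le\langle h(w_k)\rangle\le K^{-1}\operatorname{tr}h(\Gamma)-\tfrac\kappa2\langle v_k\rangle .$$
By Jensen's inequality, $f(z)\ge h(\theta\|z\|^2)$. So at the top $K$ eigenvectors of $\Sigma$, $F$ is at least $K^{-1}\operatorname{tr}h(\Gamma)-C(1-\theta)$. Hence $\langle v_k\rangle\le C(1-\theta)+o(1)$.

Put $\varepsilon^2=1-\theta$, $u_k=V^Ha_k$ and $R_k=(\Gamma-w_kI)^2+\varepsilon^2I$. Then $z_k=\Gamma^{1/2}u_k$ and $u_k^HR_ku_k\le v_k+\varepsilon^2$. The Cauchy–Schwarz inequality gives
$$|Z_{ik}|^2\le(\Gamma R_k^{-1})_{ii}\,(v_k+\varepsilon^2).$$
By equicontinuity, (F2) applies uniformly in $w_k\in[0,5]$. With the density bound in (F1),
$$(\Gamma R_k^{-1})_{ii}\le\int\frac{\lambda\,d\mu_\beta}{(\lambda-w_k)^2+\varepsilon^2}+o(1)\le\frac2{\varepsilon\sqrt\beta}+o(1).$$
Thus $\langle\|z_k\|_\infty^2\rangle\le C\sqrt{(1-\theta)/\beta}+o(1)$. The bound follows from $\mathrm{EVM}\ge2-2\langle\|z_k\|_\infty\rangle$. ∎

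### G. Proof of Theorem 6

The limit at $V$ follows from (F2), since the columns of $\Gamma^{1/2}$ have unit norm. Part 1 follows from Theorem 1 and the bound $\|z_k\|_p^p\le s_k^{p/2}+5(5/L)^{p/2-1}$.

For part 2, choose $d\ge0$ that violates (2). Let $D$ be diagonal, with $\lfloor\varepsilon K\rfloor$ entries equal to $d$ and the others equal to 1. By (F3) and (4), $K^{-1}\|DX\|_*$ converges to a limit $n(\varepsilon)$ with $n(0)=m$.

For each $\tau$, the minimum in (F3) is concave in $\varepsilon$, and its derivative at 0 is $\log(1+ud^2)-\log(1+u)$. Monotone convergence of the difference quotients gives
$$n(\varepsilon)=m+\varepsilon m\Lambda_\beta(d)+o(\varepsilon).$$
Let $A$ be a polar factor of $(DX)^H$, so that $\operatorname{tr}(DXA)=\|DX\|_*$. Hölder's inequality shows that $(K^{-1}\|XA\|_p^p)^{1/p}$ is asymptotically at least
$$\frac{n(\varepsilon)}{\big(1+\varepsilon(d^q-1)\big)^{1/q}}=m\Big[1+\varepsilon\Big(\Lambda_\beta(d)-\frac{d^q-1}q\Big)+o(\varepsilon)\Big].$$
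This exceeds $m$ for small $\varepsilon$. At $\beta=1$ and $p>4$, we may take $d=0$. ∎
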